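# Lifting a facet of a zero–one polytope with few integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that setting $m$ variables of an arbitrary zero–one polytope to zero leaves a polytope that is full dimensional in the other variables, and let a facet of the latter be given. Zemel's theorem characterizes its lifted facets through the values of up to $2^m$ integer programs. We show that $O(m^3\log^2 m)$ integer programs, each a linear maximization over the original feasible set, suffice to construct a lifted facet deterministically. With randomization, an expected $O(m^2\log^2 m)$ suffice. These bounds depend neither on the number of other variables nor on the coefficients of the given facet. Only integer programs are counted, and not the computation between them.

*Key words:* Zero–One Programming, Facets, Simultaneous Lifting, Oracle Complexity.

## 1. Introduction

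Let $G_I$ be an arbitrary set of 0–1 vectors $(x,y)$ with $n$ components, $m$ of which belong to $y$. Put $G=\operatorname{conv}G_I$ and $G'=\operatorname{conv}\{x:(x,0)\in G_I\}$. We assume that $G'$ is full dimensional and that

$$b\cdot x\le b_0 \tag{1}$$

defines a facet of it. A *lifted facet* is a facet of $G$ defined by an inequality

$$b\cdot x+\beta\cdot y\le b_0. \tag{2}$$

Sequential lifting (Padberg [17], Wolsey [18]) computes $\beta$ with $m$ integer programs. Zemel [19] showed that it can miss some lifted facets, and that on a general set $G_I$ it can miss all of them. His main theorem characterizes every lifted facet, but uses one integer program for each feasible value of $y$. He pointed out this cost himself. It can be reduced under special assumptions, such as knapsack structure [3] or superadditivity [13].

For general $G_I$ there are two approaches that use linear optimization over $G_I$ as a subroutine. The first optimizes over the valid vectors $\beta$ by the methods of Grötschel, Lovász and Schrijver [11], Frank and Tardos [10], or Dadush, Végh and Zambelli [6]. The number of calls then depends on $b$, through its encoding length or through a condition number. The second is tilting [1, 4, 9], which reaches a facet by solving $m$ fractional programs. Combined with the accelerated Newton method of Dadush, Koh, Natura and Végh [5], it takes $O(mn\log n)$ calls. Thus every general bound known to us is exponential in $m$, or grows with $n$ or with the data.

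We obtain bounds that are polynomial in $m$ alone. A lifted facet can be found with $O(m^3\log^2m)$ calls deterministically, and with $O(m^2\log^2m)$ calls in expectation. Given a point whose $y$-part lies in the unit cube and in the cone generated by the feasible values of $y$, another $O(m\log(1/\varepsilon))$ calls make the facet's violation at that point optimal to within $\varepsilon\|b\|_1$. Every lifted facet, sequential or not, is the output for a suitable point and $\varepsilon$.

The randomized bound improves on tilting when $n$ is large compared with $m\log m$, and the deterministic one when $n$ is large compared with $m^2\log m$. We count only integer programs. The other computations are exact and never consult $G_I$, but we do not claim that they take polynomial time.

The method is to guess an exact facet from an approximate one. A wrong guess reveals two different approximate facets, however close together they lie, and we continue from the one that leaves less room for further error. Sections 2 and 3 give the two procedures (Theorems 1 and 2). Section 4 has two examples, the second of which shows that $\varepsilon=0$ can cost a deterministic procedure $2^{m-2}$ calls.

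## 2. The deterministic lifting procedure

Let $S=\{a\in\{0,1\}^m:(x,a)\in G_I\text{ for some }x\}$. For $a\in S$ put

$$\pi(a)=b_0-\max\{b\cdot x:(x,a)\in G_I\},\qquad g_\beta(a)=\pi(a)-\beta\cdot a .$$

We call $g_\beta(a)$ the *gap* of $a$ at $\beta$. The point $a$ is *tight* if its gap is zero and *violated* if its gap is negative. Note that $\pi(0)=0$ and $|\pi(a)|\le\rho:=\|b\|_1$. Let

$$P=\{\beta\in\mathbb R^m: g_\beta(a)\ge0\text{ for all }a\in S\}.$$

Zemel's theorem [19, Theorem 2] states that (2) defines a facet of $G$ if and only if $\beta\in P$ and the points tight at $\beta$ have the same linear span as $S$.

By a *program* we mean a problem

$$\max\{\lambda\, b\cdot x+\beta\cdot y:(x,y)\in G_I\},\qquad \lambda\in\{0,1\},$$

for which an arbitrary optimal solution is returned. A program with $\lambda=1$ is a *query* at $\beta$. It returns a point $a\in S$ of least gap together with $\pi(a)$, and so decides whether $\beta\in P$. In asymptotic bounds, $\log m$ stands for $\log 2m$.

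**Theorem 1.** *Let $G'$ be full dimensional and let (1) define a facet of it. Let $0<\varepsilon<1$, and let $y^*\in[0,1]^m$ be a nonnegative combination of points of $S$. A deterministic procedure that solves*

$$O(m^3\log^2m+m\log(1/\varepsilon))$$

*programs finds a lifted facet (2), and tight points spanning the linear span of $S$, such that*

$$\beta\cdot y^*\ge\max_{\beta'\in P}\beta'\cdot y^*-\varepsilon\|b\|_1 .$$

*In particular, taking $y^*=0$ and $\varepsilon=1/2$, some lifted facet is found with $O(m^3\log^2m)$ programs.*

We first reduce to the case where $S$ spans $\mathbb R^m$. Keep a list of points of $S$ and a list of vectors orthogonal to $S$. Choose $d\ne0$ orthogonal to both lists and maximize $\pm d\cdot y$. This extends one of the lists, so $2m$ programs give a basis of the span of $S$. Retain a set of coordinates on which this basis is a nonsingular matrix, and set the other components of $\beta$ to zero. Every linear function on the span has such a representation. From now on, then, $S$ spans $\mathbb R^m$, and the lifted facets correspond to the vertices of $P$.

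A *basis* is a set of $m$ linearly independent points of $S$. Put $\Gamma=(10m)^{m+3}$. By Cramer's rule, every basis $B$ satisfies

$$\|d\|_1\le\Gamma\max_{a\in B}|d\cdot a|\qquad(d\in\mathbb R^m). \tag{3}$$

We write $\mathbf 1$ for the all-ones vector and $|a|=\mathbf 1\cdot a$. A *$\tau$-vertex* is a point $\beta\in P$ together with a basis whose gaps at $\beta$ are at most $\tau$. We say that $\beta_a$ *exposes* $a\neq 0$ *with margin* $\omega>0$ if $a$ is tight at $\beta_a$ and every point of $S\setminus\{0,a\}$ has gap at least $\omega$ there.

We use the centre-of-gravity method of Levin [14] and Newman [16], which rests on Grünbaum's inequality [12], in the following standard form.

**(CG)** Let a convex body $C\subseteq\mathbb R^m$ be given by a separation oracle. Suppose it lies in a known ball of radius $r$ and contains a ball of known radius $r_0$. For $0<\alpha<1$, a total of $O(m\log(2r/\alpha r_0))$ oracle calls yields a point of $C$ that maximizes a given linear function up to $\alpha$ times its range on $C$.

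**Lemma 1.** *Let $\beta\in P$, $\gamma>0$ and $\beta-\gamma\mathbf 1+d\notin P$. Let $\Lambda\ge\gamma$ satisfy $d\cdot z\le\Lambda$ for every $z$ violated at $\beta-\gamma\mathbf 1+d$. With $O(\log(2m\Lambda/\gamma))$ queries one finds a point $\beta^\circ=\beta-\gamma\mathbf 1+\theta d\in P$ with $0\le\theta\le1$, a point $a\in S$, and a vector $\beta_a$ exposing $a$ with margin $\gamma/(4m)$, such that*

$$g_{\beta^\circ}(a)\le\gamma/2,\qquad d\cdot a\ge\gamma/2,\qquad\|\beta_a-\beta^\circ\|_1\le2\gamma .$$

**Proof.** Put $\delta=\gamma/(2m)$. Bisection gives $\theta<\theta'\le\theta+\delta/\Lambda$ such that the point $\beta^\circ$ with parameter $\theta$ is in $P$, while some $z\ne0$ is violated at parameter $\theta'$. This $z$ is also violated at parameter $1$, so $g_{\beta^\circ}(z)\le\delta$.

Choose $i$ with $z_i=1$, put $\beta'=\beta^\circ-\delta\mathbf 1$, and query at $\beta'+(m+2)\delta e_i$. There $z$ is violated, and no point with $i$th coordinate $0$ is. Hence the answer $a$ has $a_i=1$ and minimizes $g_{\beta'}$ among the points with $i$th coordinate $1$. Let $h=g_{\beta'}(a)\le(m+1)\delta$. Then $g_{\beta^\circ}(a)\le m\delta=\gamma/2$. The gap of $a$ at $\beta-\gamma\mathbf 1$ is at least $\gamma$, so $d\cdot a\ge\gamma/2$.

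Set

$$\beta_a=\beta'+he_i+\tfrac{\delta}{2}\,(2a-\mathbf 1-|a|e_i).$$

If $v\in S$ has $v_i=1$, its gap at $\beta_a$ is $g_{\beta'}(v)-h+\frac\delta2\|v-a\|_1$. If $v_i=0$, its gap is at least $\delta|v|-\frac\delta2|v|$. So $\beta_a$ exposes $a$ with margin $\delta/2$. Finally, $\|\beta_a-\beta^\circ\|_1\le(3m+1)\delta\le2\gamma$. ∎

The next lemma is an approximate form of tilting.

**Lemma 2.** *Let $\beta\in P$, $c\ge0$ and $0<\eta\le R$. Suppose that*

$$Z=\{\beta'\in P:c\cdot\beta'\ge c\cdot\beta-\eta\|c\|_1\}$$

*lies within $\ell_1$-distance $R$ of $\beta$. With $O(m\log(2mR/\eta))$ queries one finds an $\eta$-vertex in $Z$. One may require either of the following.*

(a) *Each point $a$ of its basis comes with a vector $\beta_a$ exposing it with margin $\eta/(4m^3)$, and $\|\beta_a-\beta\|_1\le3R$.*

(b) *Its basis contains a prescribed nonzero point that is tight at $\beta$.*

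**Proof.** Put $\gamma=\eta/m^2$. Start at $\beta$ with an empty list, or with the prescribed point. While the list has fewer than $m$ points, choose $d$ orthogonal to it with $\|d\|_1=4R$ and $c\cdot d\ge0$. Apply Lemma 1 at the current point with $\Lambda=4R$, move to $\beta^\circ$, and append $a$.

Each step lowers the objective $c$ by at most $\gamma\|c\|_1$, so all iterates lie in $Z$. The far endpoint in Lemma 1 also satisfies the objective inequality defining $Z$, and its distance from $\beta$ is at least $4R-R-m\gamma>R$. It is therefore outside $P$, as Lemma 1 requires. The list stays linearly independent because $d\cdot a>0$. A listed point starts with gap at most $\gamma/2$ and gains at most $m\gamma$ in each later step, so its final gap is at most $\eta$. The bounds in (a) follow from Lemma 1. ∎

Suppose $\beta$ is a $\tau$-vertex with basis $B$, and $\eta\le\tau$. For $c=\sum_{a\in B}a$, the gaps of $B$ sum to at most $2m^2\tau$ on $Z$. By (3), Lemma 2 applies with $R=2m^2\Gamma\tau$. We call this *refining $\beta$ to accuracy $\eta$*.

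For a basis $B$, let $\beta_B$ be the vector at which all points of $B$ are tight. One query decides whether $\beta_B$ is a vertex of $P$. If it is not, the answer tells us at what scale to continue.

**Lemma 3.** *Let each $a\in B$ be exposed by $\beta_a$ with margin $\omega$. Suppose the query at $\beta_B$ returns $p$ with gap $-\nu<0$. Put*

$$\theta=\frac{\nu}{\nu+\omega},\qquad\tilde\beta_a=\beta_B+\theta(\beta_a-\beta_B).$$

*Then $\tilde\beta_a\in P$, and $a$ is tight at $\tilde\beta_a$. Moreover $(\beta_B-\beta')\cdot p\ge\theta\omega$ for every $\beta'\in P$.*

**Proof.** The points $0$ and $a$ are tight at both $\beta_B$ and $\beta_a$. Any other point has gap at least $-(1-\theta)\nu+\theta\omega=0$ at $\tilde\beta_a$. For $\beta'\in P$ we have $(\beta_B-\beta')\cdot p\ge\nu\ge\theta\omega$. ∎

**Lemma 4.** *From a $\tau$-vertex, a deterministic procedure finds a vertex of $P$ within $\ell_1$-distance $2\Gamma^4\tau$, together with a tight basis, using $O(m^3\log^2m)$ queries.*

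**Proof.** We maintain a $\tau$-vertex $\beta$, with $\tau$ decreasing, and an explicitly known polytope $Q\subseteq[0,1]^m$ such that

$$z\in S,\quad g_\beta(z)\le\Gamma^5\tau\quad\Longrightarrow\quad z\in Q. \tag{4}$$

Initially $Q=[0,1]^m$. By (4), $Q$ contains $0$ and a basis, so $\operatorname{vol}Q\ge1/m!$. A round has three steps.

*Step 1: guess a vertex.* Refine $\beta$ to accuracy $\tau$, using Lemma 2(a). This gives a basis $B$ whose points are exposed with margin $\omega=\tau/(4m^3)$. By Lemma 2 and (3), all the $\beta_a$ and $\beta_B$ lie within $6m^2\Gamma\tau\le\Gamma^2\tau/2$ of $\beta$. If $\beta_B\in P$, return it.

Otherwise apply Lemma 3 and put $t=\theta\tau\le\tau$. Each $\tilde\beta_a$ lies within $\Gamma^2\tau/2$ of $\beta$ and within $\Gamma^2t$ of $\beta_B$. It is therefore a $\Gamma^2t$-vertex with basis $B$. Every $\beta'\in P$ satisfies $\|\beta_B-\beta'\|_1\ge\theta\omega\ge t/\Gamma$, so (3) gives

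$$\max_{a\in B}g_{\beta'}(a)\ge t/\Gamma^2. \tag{5}$$

*Step 2: find two alternatives.* Put $\tau'=t/\Gamma^8$ and $\sigma=\Gamma^5\tau'=t/\Gamma^3$. Refine any one of the vectors $\tilde\beta_a$ to a $\tau'$-vertex $\beta^+$. By (5) we can choose $a\in B$ with $g_{\beta^+}(a)\ge\Gamma\sigma$. For this $a$, use Lemma 2(b) to refine $\tilde\beta_a$ to a $\tau'$-vertex $\beta^-$ with $g_{\beta^-}(a)\le\tau'$. Then

$$\|\beta^\pm-\beta\|_1\le\Gamma^2\tau/2+2m^2\Gamma^3t\le\Gamma^4\tau. \tag{6}$$

*Step 3: choose one.* Put $h=\beta^--\beta^+$, so that $h\cdot z=g_{\beta^+}(z)-g_{\beta^-}(z)$ for $z\in S$. Let

$$Q^+=\{z\in Q:h\cdot z\le\sigma\},\qquad Q^-=\{z\in Q:h\cdot z\ge-\sigma\}.$$

If $g_{\beta^+}(z)\le\sigma$, then $z\in Q$ by (4) and (6), and $h\cdot z\le\sigma$ because $\beta^-\in P$. Thus $(\beta^+,\tau',Q^+)$ satisfies (4). By symmetry, so does $(\beta^-,\tau',Q^-)$. Continue with the triple whose polytope has the smaller volume.

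To estimate that volume, note that $Q$ contains $0$ and $a$. Hence the range $W$ of $h\cdot z$ on $Q$ is at least $h\cdot a\ge\Gamma\sigma/2$. Let $A$ be the largest $(m-1)$-volume of a section of $Q$ orthogonal to $h$. The two cones from this section to points maximizing and minimizing $h\cdot z$ give $\operatorname{vol}Q\ge AW/(m\|h\|_2)$. On the other hand $\operatorname{vol}(Q^+\cap Q^-)\le2\sigma A/\|h\|_2$. Therefore

$$\operatorname{vol}Q^++\operatorname{vol}Q^-\le\Big(1+\frac{4m}{\Gamma}\Big)\operatorname{vol}Q\le\frac32\operatorname{vol}Q .$$

Each completed round multiplies the volume by at most $3/4$, so there are $O(\log m!+1)=O(m\log m)$ rounds. Each takes $O(m\log\Gamma)=O(m^2\log m)$ queries. The distance bound follows by summing (6), since $\tau'\le\tau/\Gamma^8$. ∎

**Proof of Theorem 1.** By the assumption on $y^*$, the maximum $\mathrm{OPT}$ of $y^*\cdot\beta$ over $P$ is finite. It is attained at a vertex, and every vertex has $\ell_1$-norm at most $\Gamma\rho$ by (3). Let $B$ be the basis found in the initial reduction, and put

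$$c_B=\sum_{a\in B}a,\qquad\delta=\varepsilon/\Gamma^3,\qquad c=y^*+\delta c_B,\qquad\beta^0=-\rho\mathbf 1\in P .$$

Then $\|c\|_1\le 2m$. The set $C=\{\beta\in P:c\cdot\beta\ge c\cdot\beta^0-\rho\}$ contains the cube $\beta^0-[0,\rho/(2m)]^m$. For $\beta\in C$,

$$\delta\, c_B\cdot(\beta^0-\beta)\le\rho+y^*\cdot(\beta-\beta^0)\le2\Gamma\rho .$$

So the gaps of $B$ sum to at most $3\Gamma\rho/\delta$ on $C$, and $C$ lies within $3\Gamma^2\rho/\delta$ of $\beta^0$.

Use (CG) to maximize $c$ over $C$ to within $\delta\rho$. From the resulting point apply Lemma 2, with $\eta=\varepsilon\rho/\Gamma^5$ and $R=6\Gamma^2\rho/\delta$. This is permitted because $Z\subseteq C$. After $O(m\log(\Gamma/\varepsilon))$ queries we have an $\eta$-vertex $\beta^1$ that maximizes $c$ over $P$ to within $\delta\rho+2m\eta$.

Now $c_B\cdot\beta^1\le m\rho$, and the maximum of $c$ over $P$ is at least $\mathrm{OPT}-\delta m\Gamma\rho$. Hence

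$$y^*\cdot\beta^1\ge\mathrm{OPT}-\delta\rho(1+m+m\Gamma)-2m\eta\ge\mathrm{OPT}-\varepsilon\rho/2 .$$

Lemma 4 gives a vertex within $2\Gamma^4\eta\le\varepsilon\rho/2$ of $\beta^1$. By Zemel's theorem it defines the required facet. ∎

**Remarks.** (1) If $y^*$ is interior to the normal cone of a given vertex of $P$ and $\varepsilon$ is small enough, that vertex is the only possible output. So every lifted facet can be obtained.

(2) The construction of the vertex uses only that $\pi$ is a real function on $S$ with $\pi(0)=0$ and a known bound $\rho$. It therefore also applies when $x$ ranges over a compact mixed-integer or nonlinear set and (1) supports $G'$.

## 3. The randomized lifting procedure

**Theorem 2.** *Under the assumptions of Theorem 1, a randomized procedure always returns an output with the properties stated there, and solves an expected number*

$$O(m^2\log^2m+m\log(1/\varepsilon))$$

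*of programs.*

Each round of Lemma 4 works to relative accuracy $\Gamma^{-O(1)}$, because a basis may be badly conditioned. We now adapt the norm as we proceed, so that accuracy $m^{-O(1)}$ is enough on average. The rank-one changes of norm are in the spirit of rescaling algorithms such as [8].

For a list $U$ of vectors that includes $e_1,\dots,e_m$, put

$$A=\sum_{u\in U}uu^T,\qquad|z|_U=(z^TAz)^{1/2},\qquad\|d\|=(d^TA^{-1}d)^{1/2}.$$

Then $|d\cdot z|\le\|d\|\,|z|_U$ and $\|d\|\le\|d\|_2$. In this section, balls and distances in $\beta$-space refer to $\|\cdot\|$. A point $z\in S$ is *tame* if $|u\cdot z|\le1$ for all $u\in U$. We shall always have $|U|\le2m$, so tame points satisfy $|z|_U\le\sqrt{2m}$.

A pair $(\beta,c)$ is an *$(r,t)$-cap* if $\beta\in P$, $|c|_U\le1$, and the set

$$C=\{\beta'\in P:c\cdot\beta'\ge c\cdot\beta-t\}$$

lies within distance $r$ of $\beta$. This set contains a vertex of $P$, namely one maximizing $c$.

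Let $K_0=(100m)^4$. A *state* consists of $U,\beta,c$, a radius $T>0$ and a number $K\in\{K_0,K_0^2,K_0^4,\dots\}$ such that:

* **(I)** every nonzero $z\in S$ that is tight at some point of the ball $E=\{\beta':\|\beta'-\beta\|\le T\}$ is tame;
* **(II)** $(\beta,c)$ is a $(T/10,\,T/K^{60})$-cap.

Since the centre of $E$ is in $P$, every point of $S$ violated somewhere in $E$ is also tame. Below, small powers of $m$ are absorbed into a factor $K$.

The next lemma is a continuous relative of the isolation lemma [15].

**Lemma 5.** *In a given state, let $(\hat\beta,\hat c)$ be an $(r,t)$-cap with set $C$. Suppose that $t\le r$ and that the ball of radius $r$ about $\hat\beta$ lies in $E$. Let $0<\zeta\le1$. With $O(m\log(Kr/\zeta t))$ queries one finds $\beta'\in C$ and $c'$ such that, with probability at least $1-1/K$, the pair $(\beta',c')$ is a $(\zeta r,\,\zeta^2t/K^3)$-cap.*

**Proof.** Put $\gamma=t/(2\sqrt m)$. The ball of radius $\gamma/\sqrt{2m}$ about $\hat\beta-\gamma\mathbf 1$ lies within $t$ of $\hat\beta$. No tame point is violated on it, so by (I) it lies in $C$.

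Choose coordinates in which $\hat\beta=0$ and $\|\cdot\|$ is Euclidean. Put

$$\delta=\frac{t}{8r\sqrt m},\qquad\alpha=\frac{\zeta}{4mK},\qquad\mu=\delta\alpha^2r .$$

Draw $\xi$ uniformly from $[-1,1]^m$ and put $c_\xi=\hat c+\delta\xi$. Let $D$ be the set of points of $C$ that maximize $c_\xi$ on $C$ to within $\mu$.

For any $\xi$, let $v(\xi)$ maximize $c_\xi$ on $C$. The coordinate $v_i(\xi)$ lies in $[-r,r]$ and is nondecreasing in $\xi_i$. Integrating over $\xi_i$ gives

$$\mathbb E\,[v_i(\xi+\alpha e_i)-v_i(\xi-\alpha e_i)]\le2\alpha r .$$

Compare $w\in D$ with $v(\xi\pm\alpha e_i)$ under the objectives $c_\xi$ and $c_{\xi\pm\alpha e_i}$. This gives

$$v_i(\xi-\alpha e_i)-\frac{\mu}{\delta\alpha}\le w_i\le v_i(\xi+\alpha e_i)+\frac{\mu}{\delta\alpha}.$$

The expected diameter of $D$ is therefore at most $4m\alpha r=\zeta r/K$. By Markov's inequality, the diameter is at most $\zeta r$ with probability at least $1-1/K$.

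Use (CG) to find $\beta'\in C$ maximizing $c_\xi$ to within $\mu/2$. Every $w\in D$ has $\hat c\cdot w\ge-\mu-t/8>-t$. Consider the convex set $\{w\in P:c_\xi\cdot w\ge c_\xi\cdot\beta'-\mu/2\}$. It contains $\beta'$, and its intersection with $C$ lies in $D$. It therefore does not reach the hyperplane $\hat c\cdot w=-t$, and so lies entirely in $D$. Take $c'=c_\xi/2$ and note that $\mu/4\ge\zeta^2t/K^3$. ∎

**Proof of Theorem 2.** It suffices to perform the task of Lemma 4 with an expected $O(m^2\log^2m)$ queries. Given a $\tau$-vertex $\beta$ with basis $B$, start with

$$U=\{e_1,\dots,e_m\},\qquad c=m^{-2}\sum_{a\in B}a,\qquad T=20m\Gamma\tau,$$

and the least admissible $K\ge\Gamma$. All points are tame. By (3), $(\beta,c)$ is a $(T/10,\tau/m^2)$-cap, so this is a state.

We describe a round, assuming for now that all applications of Lemma 5 succeed. Put $\gamma=T/K^{10}$. Lemma 5 with $\zeta=K^{-11}$ gives a $(T/(10K^{11}),\,T/K^{85})$-cap $(\beta',c')$ with $\|\beta'-\beta\|\le T/10$. In particular, the ball of radius $3K^7\gamma$ about $\beta'$ lies in $E$.

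We next seek a well-conditioned basis by determinant-increasing exchanges, as in [2]. Let $B$ initially consist of $m$ artificial vectors that are orthogonal and of length $K^{-2}$ for $|\cdot|_U$. While there is a $d$ with

$$\|d\|=1,\qquad\max_{z\in B}|d\cdot z|\le K^{-2}, \tag{7}$$

query at both points $\beta'-\gamma\mathbf 1\pm K\gamma d$. If both are in $P$, go to Case (a) below.

Otherwise apply Lemma 1, where (I) permits $\Lambda=K\gamma\sqrt{2m}$. With $O(\log K)$ queries it gives a point $a$ with $|d\cdot a|\ge1/(2K)$, exposed with margin $\gamma/(4m)$ by a vector $\beta_a$ within $2K\gamma$ of $\beta'$. In particular, $a$ is tame. By (7), some coefficient of $a$ with respect to $B$ has absolute value at least $K/(2m)\ge\sqrt K$. Exchange the corresponding vector for $a$.

The volume spanned by $B$, measured in $|\cdot|_U$, starts at $K^{-2m}$ and never exceeds $K^m$. So there are at most $6m$ exchanges. If (7) has no solution, go to Case (b).

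*Case (a): rescaling.* Put $u=Kd/(3m)$. Let $z$ be tight somewhere within $\gamma$ of $\beta'$. Then $z$ is tame and $g_{\beta'}(z)\le\gamma\sqrt{2m}$. Since both queried points are in $P$, we get $K|d\cdot z|\le\sqrt{2m}+m$, and hence $|u\cdot z|\le1$.

Append $u$ to $U$. This multiplies $\det A$ by $1+\|u\|^2$, which lies between $K$ and $K^2$. It decreases $\|\cdot\|$ and increases $|\cdot|_U$, each by a factor of at most $K$. Replace $(\beta,c,T,K)$ by

$$(\beta',\ c'/K,\ T/K^{11},\ K^2).$$

The new ball lies in the old ball of radius $\gamma$ about $\beta'$, so (I) holds. With $T'=T/K^{11}$, the new pair is a $(T'/10,\,T'/K^{75})$-cap, so (II) holds.

*Case (b): splitting.* No artificial vector remains in $B$, since a unit vector orthogonal to the other members would satisfy (7). So $B$ is a basis of tame points, and

$$\|d\|\le K^2\max_{z\in B}|d\cdot z|\qquad(d\in\mathbb R^m). \tag{8}$$

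The gaps of $B$ at $\beta'$ are at most $2K\gamma\sqrt{2m}\le K^2\gamma/2$. Hence $\|\beta_B-\beta'\|\le K^4\gamma/2$ and $\|\beta_a-\beta_B\|\le K^4\gamma$. If $\beta_B\in P$, return it.

Otherwise apply Lemma 3 and put $s=\theta\gamma$. The violated point $p$ is tame, so every $w\in P$ has $\|w-\beta_B\|\ge s/(4m\sqrt{2m})\ge s/K$. By (8),

$$\max_{a\in B}g_w(a)\ge s/K^3\qquad(w\in P). \tag{9}$$

For $a\in B$ put $c_a=K^{-10}\big(K^9a+\sum_{z\in B}z\big)$, so that $|c_a|_U\le1$. At $\tilde\beta_a$ the point $a$ is tight, and the gaps of $B$ sum to at most $K^5s$. Thus every $w\in P$ with $c_a\cdot w\ge c_a\cdot\tilde\beta_a-s/K^5$ satisfies

$$K^9g_w(a)+\sum_{z\in B}g_w(z)\le2K^5s .$$

By (8), $(\tilde\beta_a,c_a)$ is a $(2K^7s,\,s/K^5)$-cap. Lemma 5 with $\zeta=K^{-12}$ turns it into a $(2s/K^5,\,s/K^{32})$-cap, at whose centre $a$ has gap at most $2s/K^4$.

Carry out this construction for an arbitrary member of $B$, obtaining $(\beta^+,c^+)$. By (9), choose $a\in B$ with $g_{\beta^+}(a)\ge s/K^3$. Carry it out again for this $a$, obtaining $(\beta^-,c^-)$.

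The balls of radius $T'=s/K^4$ about $\beta^+$ and $\beta^-$ lie within $3K^7\gamma$ of $\beta'$, and hence in $E$. On each of them the gap of $a$ differs from its value at the centre by at most $\sqrt{2m}\,s/K^4$, so the balls are disjoint. Choose a sign by a fair coin, and replace $(\beta,c,T,K)$ by

$$(\beta^\pm,\ c^\pm,\ T',\ \max\{\sqrt K,K_0\}).$$

Condition (I) is inherited. Condition (II) holds because the new pair is a $(T'/10,\,T'/K^{28})$-cap.

*The number of rescalings.* In every state $E$ contains a vertex of $P$. A basis tight at that vertex is tame, and its determinant is a nonzero integer. Hadamard's inequality gives $\det A\le|U|^m$. An $m$th rescaling would give $K_0^m\le(2m)^m$, which is false. Hence $|U|<2m$ throughout, and

$$\sum_{\text{rescalings}}\log K\le m\log2m. \tag{10}$$

*The number of splittings.* The polyhedron $P$ has at most $m!$ vertices, a bound known for cores of games [7]. Indeed, choose a tight basis at each vertex and take its convex hull with $0$. These simplices lie in distinct normal cones and in the unit cube, and each has volume at least $1/m!$.

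The balls $E$ are nested, and a splitting at least halves the expected number of vertices in $E$. Every state has a vertex in $E$. So with $J=\lceil\log_2m!\rceil+2$, the probability of completing $J$ splittings with no failure of Lemma 5 is at most $m!/2^J\le1/4$. The probability of a failure before then is at most $3(m+J+1)/K_0\le1/4$. With probability at least $1/2$, therefore, the procedure returns a vertex in the initial ball after fewer than $J$ splittings.

*The number of queries.* Consider such a run. A round takes $O(m\log K)$ queries. Initially $\log K=O(m\log m)$. By (10), its total increase is $O(m\log m)$. A splitting with $K>K_0$ halves $\log K$, so the values of $\log K$ at these splittings also sum to $O(m\log m)$. The final round has $\log K=O(m\log m)$, and the splittings with $K=K_0$ contribute at most $J\log K_0$. The total is $O(m^2\log^2m)$ queries.

Restart whenever this budget is exceeded, a step cannot be carried out, or the output is farther than $2\Gamma^4\tau$ from the given point in $\ell_1$-distance. None of these happens in the runs just described. Every output is a vertex, as its last query certifies, and the expected number of runs is at most two. ∎

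## 4. Examples

**Example 1.** Let $S=\{0,1\}^2$, and suppose that after scaling (1) we have

$$\pi(1,0)=\pi(0,1)=1,\qquad\pi(1,1)=2-\nu,$$

with $\nu>0$ very small. The vertices of $P$ are $(1,1-\nu)$ and $(1-\nu,1)$. Telling them apart by bisection takes a number of queries that grows with $\log(1/\nu)$.

If Step 1 of Lemma 4 selects $B=\{e_1,e_2\}$, the single query at $\beta_B=(1,1)$ reveals $\nu$. Step 2 then produces one point near each vertex. The vector $h$ is nearly parallel to $(1,-1)$, and Step 3 cuts the square close to its diagonal. The two triangles correspond to the two lifted facets.

**Example 2.** We show that a deterministic procedure that always finds a lifted facet maximizing $\beta\cdot\mathbf 1$ *exactly* must sometimes solve at least $2^{m-2}$ programs. Thus Theorem 1 cannot be obtained from a deterministic method for exact optimization over $P$. For a related obstruction concerning general polyhedra, see [6, Proposition 1.1].

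Let $m\ge2$, $q=10m4^m$, $H=q^{2^m}$ and $D=4mH$. Take $D+1$ variables $x_j$, let (1) be $\sum x_j\le D$, and put

$$G_I=\Big\{(x,a):\sum x_j\le D-\pi(a)\Big\}.$$

Here $\pi:\{0,1\}^m\to\{0,\dots,D\}$, with $\pi(0)=0$, is chosen by an adversary. Programs with $\lambda=0$ are answered with $x=0$ and reveal nothing. In a query, the returned $x$ has ones in its first $D-\pi(a)$ positions.

The adversary keeps a set $W$ of points with fixed values of $\pi$, initially empty. It also keeps a cube of vectors $\ell$, initially $[0,2H]^m$, with integer centre and half-side $h$. For every integer $\ell$ in the cube, two conditions hold: $\pi(a)>\ell\cdot a$ on $W$, and setting $\pi(a)=\ell\cdot a$ off $W$ is consistent with all answers so far.

On a query at $\beta$, put $h'=h/q$. Choose an integer $\ell_0$ in the concentric cube of half-side $h/2$ such that, for the resulting $\pi$, the gap of each point outside $W\cup\{0\}$ differs from every other gap by more than $4mh'$. This is possible because each of at most $4^m$ pairs excludes a fraction at most $(8mh'+1)/(h+1)$ of the choices.

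Return a point $a$ of least gap. If $a\notin W\cup\{0\}$, add it to $W$ with $\pi(a)=\ell_0\cdot a+2mh'$. The cube of half-side $h'$ about $\ell_0$ satisfies both conditions.

Suppose the procedure stops after fewer than $2^{m-2}$ programs. Let $d\ne0$ satisfy $d\cdot\mathbf 1\ge0$. At least half of the 0–1 points have $d\cdot a\ne0$, and complementation maps those with $d\cdot a<0$ injectively to those with $d\cdot a>0$. So at least $2^{m-2}$ points have $d\cdot a>0$, and one of them lies outside $W$.

It follows that, in the instance determined by $\ell$, the unique maximizer of $\beta\cdot\mathbf 1$ over $P$ is $\ell$ itself. The final cube contains several integer vectors $\ell$, and the procedure is wrong for all but at most one of them.
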